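# MATROID MATCHING: THE LIMITS OF SMALL LINEAR AND SEMIDEFINITE RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search approximates matroid matching arbitrarily well, while its standard LP relaxations have a linear integrality gap. We determine what the best small relaxation can achieve when it may depend on the matroid in any way, but not on the weights. For general matroids with $n$ pairs, the optimal worst-case gap of polynomial-size linear or semidefinite relaxations is $n^{2/5}$, up to logarithmic factors. For matroid $k$-parity with any fixed $k$, the exponent is $k/(2k+1)$: every instance has a polynomial-size LP with gap $O(n^{k/(2k+1)}\log^2 n)$, and for every $R\ge n$ some instance forces gap $\Omega((n/\log R)^{k/(2k+1)})$ on all semidefinite relaxations of size $R$. For matroid matching, a polynomial gap remains even after adding polynomially many arbitrary matroid constraints, each with a bounded number of elements per pair, strengthened by $n^{\Omega(1)}$ rounds of the Lasserre hierarchy. Both the LPs and the hard instances are obtained nonconstructively.

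**Key words.** matroid, matching, integrality gap, extended formulation, Lasserre hierarchy.

**AMS subject classifications.** 05B35, 68W25, 90C22, 90C27.

## 1. Introduction.

An instance of *matroid $k$-parity* consists of a matroid whose ground set is partitioned into $n$ hyperedges of size $k$. A set of hyperedges is *feasible* if its union is independent, and we seek a feasible set of maximum weight. The case $k=2$ is matroid parity, or equivalently matroid matching. It contains both graph matching and matroid intersection.

Combinatorial algorithms approximate this problem very well. The greedy algorithm loses a factor of at most $k$. For $k=2$, Lee, Sviridenko and Vondrák [13] proved that local search gives a PTAS with unit weights, and Hajiaghayi and Mittal [8] recently obtained a PTAS with arbitrary weights.

Linear programming has fared much worse. It is shown in [13] that the known relaxations have gap $\Omega(n)$, and that $o(n)$ rounds of the Sherali-Adams hierarchy do not make the gap constant. However, the examples in [13] are repaired by one extra inequality, a bound on the number of chosen pairs. They leave open whether we have simply been using the wrong relaxations.

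In this paper we find the gap of the *best* relaxation of polynomial size, linear or semidefinite, up to logarithmic factors. As is usual for extended formulations [4], the relaxation is chosen with full knowledge of the feasible sets and must then work for all nonnegative weights.

**Literature overview.** Unweighted matroid matching can be solved exactly for linearly-represented matroids [14], but needs exponentially many oracle queries in general [10]. The relaxations studied in [13] include that of Vande Vate [17]. For the special case of $k$-matchoids, the natural LP, which has exponential size, has gap at most $k-1+1/k$ [6].

Rothvoß [15] showed by counting that some matroid polytopes have no small exact linear formulation. Briët, Dadush and Pokutta [5] extended the counting method to semidefinite formulations. A recent preprint [18] gives explicit matroids that require nearly exponential size at every fixed approximation factor below two.

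Polynomial factors have been studied in work on learning and sketching set functions [7, 2, 1]. John's theorem approximates any down-closed polytope within $\sqrt n$ by the nonnegative part of an ellipsoid (see [7]), and by [3] this yields a polynomial-size LP with gap $O(\sqrt n)$. In the other direction, Balcan and Harvey [2] constructed matroids whose rank functions have no short description accurate to within $\tilde\Omega(n^{1/3})$. These methods place the exponent for matroid $k$-parity between $1/3$ and $1/2$.

**Our Results.** For every fixed $k$, the exponent is $k/(2k+1)$.

* Every instance has an LP relaxation with $O(n^{k+4})$ inequalities, no auxiliary variables, and gap $O(n^{k/(2k+1)}\log^2 n)$ (Theorem 3.1).
* For every $R\ge n$, there is an instance on which every semidefinite relaxation of size $R$ has gap $\Omega((n/\log R)^{k/(2k+1)})$, already for $0/1$ weights (Theorem 4.1).

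Thus the exponent for matroid matching is $2/5$. It is not improved by auxiliary variables, by semidefinite constraints, or by allowing size $2^{n^{o(1)}}$. A constant gap requires size $2^{\Omega(n)}$ in the worst case. Our interest is in $k\ge2$, but we include $k=1$ because the later sections use it.

The LPs of [13] have exponential size and are tractable because their constraints come from a matroid. So we also ask whether better-chosen matroid constraints could work. We allow polynomially many valid constraints from *arbitrary* matroids with boundedly many elements per pair. We apply $t$ rounds of the Lasserre hierarchy to them, and intersect the result with any semidefinite relaxation of polynomial size. The worst-case gap is still $\tilde\Omega(n^{1/15}/t^{2/5})$ (Theorem 5.2). The proof uses both of our main bounds, and $1/15$ arises as $2/5-1/3$.

Finally, the exponent separates the packing problems considered in [13]. For $k$-matchoids, and hence for $k$-matroid intersection, it equals $1/3$ for every fixed $k$. For matroid $k$-parity it increases strictly with $k$.

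Our hard instances extend the construction of Balcan and Harvey [2], which corresponds to $k=1$. In geometric language, we plant exponentially many subspaces of small dimension, each meeting many hyperedges in a point. A hyperedge has dimension $k$, so $k$ planted subspaces can meet it without becoming dependent. This allows a denser planting as $k$ grows. The upper bound shows that no matroid permits substantially more. Its main ingredient is Lemma 3.3, which replaces the geometric picture in matroids where such intersection points need not exist.

Section 2 fixes notation. We construct the LP in §3 and prove the lower bound in §4. Matroid constraints and the Lasserre hierarchy are treated in §5, and matchoids in §6.

## 2. Relaxations and blocked hyperedges.

Throughout, $k$ is fixed, $n\ge2$, and implicit constants may depend on $k$. Let $E$ be the set of hyperedges, so $|E|=n$. For $X\subseteq E$, let $f(X)$ be the rank of the union of $X$. The function $f$ is integral, monotone and submodular, and $X$ is feasible exactly when $f(X)=k|X|$. We assume that every single hyperedge is feasible, since the others can be discarded.

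We write $f(X\mid K)=f(X\cup K)-f(K)$. For a vector $y$, we write $y(U)=\sum_{e\in U}y_e$. Let $\nu(U)$ be the largest size of a feasible subset of $U$, and let $P\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of feasible sets.

**Definition 2.1.** *A* semidefinite relaxation of size $R$ *is a set*
$$Q=\{y:\ \exists z \text{ such that } (y,z)\in\mathcal A \text{ and } M(y,z)\succeq0\}$$
*that contains $P$. Here $\mathcal A$ is an affine subspace and $M$ is an affine map into the symmetric $R\times R$ matrices. The* gap *of a set $Q\supseteq P$ is the least $\gamma$ such that $\sup_{y\in Q}w\cdot y\le\gamma\max_{y\in P}w\cdot y$ for all $w\ge0$.*

An LP with $R$ inequalities is the case of diagonal $M$.

We say that $K\subseteq E$ *blocks* the hyperedges in
$$\Gamma(K)=\{e\in E:\ f(e\mid K)<k\}.$$
Note that $K\subseteq\Gamma(K)$. If $K$ is feasible and $e\notin\Gamma(K)$, then $K+e$ is feasible.

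**Lemma 2.2.** *For every $K\subseteq E$, we have $\nu(\Gamma(K))\le k|K|$. In particular, if $G$ is a maximal feasible subset of $U$, then $\nu(U)\le k|G|$.*

*Proof.* If $X\subseteq\Gamma(K)$ is feasible, then
$$k|X|=f(X)\le f(K)+\sum_{e\in X}f(e\mid K)\le k|K|+(k-1)|X|.$$
For the second statement, observe that $U\subseteq\Gamma(G)$. ∎

**Lemma 2.3.** *Let $y\ge0$ satisfy $y(U)\le\gamma|G|$ for every $U\subseteq E$ and every maximal feasible $G\subseteq U$. Then $w\cdot y\le\gamma\max_{x\in P}w\cdot x$ for all $w\ge0$.*

*Proof.* Let $G$ be the greedy solution for $w$, and let $U_z=\{e:w_e>z\}$. Then $G\cap U_z$ is a maximal feasible subset of $U_z$. Hence
$$w\cdot y=\int_0^\infty y(U_z)\,dz\le\gamma\int_0^\infty|G\cap U_z|\,dz=\gamma\, w(G).\qquad∎$$

We use the following form of the Chernoff bound. If $X$ is a sum of independent random variables with values in $[0,B]$, then $\mathbb E\exp(X/B)\le\exp(2\,\mathbb EX/B)$, and therefore
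$$\Pr[X\ge2\,\mathbb EX+Bz]\le \exp(-z).\tag{2.1}$$

## 3. An LP of polynomial size.

The inequality $y(L)\le\nu(L)$ is valid for every $L\subseteq E$. We show that polynomially many of these inequalities suffice.

**Theorem 3.1.** *Fix $k\ge1$. For every instance of matroid $k$-parity with $n$ hyperedges, there is a family $\mathcal L$ of $O(n^{k+4})$ subsets of $E$ such that the relaxation*
$$0\le y\le1,\qquad y(L)\le\nu(L)\quad(L\in\mathcal L)\tag{3.1}$$
*has gap $O(n^{k/(2k+1)}\log^2n)$.*

We may assume that $n$ is large in terms of $k$, since otherwise we can take all subsets. Put
$$\ell=\ln n,\qquad \rho=\lceil n^{k/(2k+1)}\ell^2\rceil,\qquad\lambda=(k+5)\ell,\qquad\delta=n^{-k-2}.$$
For an integer $d\ge1$, call $S\subseteq E$ *$d$-dense* if $|S|=\rho d$ and $\nu(S)\le d$. Say that $L$ *detects* $S$ if $|S\cap L|>\lambda\,\nu(L)$. The theorem rests on the following statement.

**Lemma 3.2.** *For every $d\ge 1$ and every nonempty family $\mathcal S$ of $d$-dense sets, some $L\subseteq E$ detects at least a $\delta$ fraction of $\mathcal S$.*

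*Proof.* (Theorem 3.1). For each $d\le n/\rho$, start with the family of all $d$-dense sets. Repeatedly apply Lemma 3.2, add $L$ to $\mathcal L$, and discard the sets that it detects. There are at most $2^n$ sets initially, so $n/\delta$ steps suffice. In the end $|\mathcal L|\le n^{k+4}$, and every dense set is detected by a member of $\mathcal L$.

Let $y$ satisfy (3.1). We claim that $y(U)\le2\rho\,\nu(U)$ for all $U$. Suppose that this fails for $U$, and let $d=\nu(U)\ge1$. Form $X\subseteq U$ by including each $e$ independently with probability $y_e$. By Chebyshev's inequality, $|X|\ge\rho d$ with probability at least $1-2/\rho$.

Each $L\in\mathcal L$ is nonempty, so $\nu(L)\ge1$ and $\lambda\nu(L)\ge2y(L)+\lambda-2$. By (2.1), the probability that some $L\in\mathcal L$ detects $X$ is at most $n^{k+4}\exp(2-\lambda)=o(1)$. Some outcome $X$ therefore contains an undetected $d$-dense set, a contradiction.

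The claim and Lemmas 2.2 and 2.3 show that the gap is at most $2k\rho$. ∎

### 3.1. Lowering marginal ranks.

The next lemma says that adding $O(\nu(S))$ hyperedges to any set $K$ lowers the marginal rank of every member of $S$, apart from an exceptional set. The exceptional set is blocked by $K$, and it has a short description *however large $K$ is*.

Let $\mathcal T_d$ be the family of all sets of the form
$$\bigcup_{u=0}^k\ \bigcap_{i=0}^k\Gamma(Z_{u,i}),\qquad Z_{u,i}\subseteq E,\quad|Z_{u,i}|\le d.$$
Then $\ln|\mathcal T_d|\le(k+1)^2d\ln(n+1)=O(d\ell)$.

**Lemma 3.3.** *Let $K,S\subseteq E$ with $\nu(S)\le d$. There are $Z\subseteq S$ with $|Z|\le(k+1)^2d$ and $T\in\mathcal T_d$ such that*

(a) $T\subseteq\Gamma(K)$, *and*

(b) $f(e\mid K\cup Z)<f(e\mid K)$ *for every* $e\in S\setminus T$.

*Proof.* Fix $u\in\{0,\dots,k\}$, and let $W=\{e\in S:f(e\mid K)=u\}$. For $i=0,\dots,k$ in turn, choose a feasible set $Z_i\subseteq W$ that is maximal subject to
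$$f(Z_0\cup\dots\cup Z_i\mid K)=u\,(|Z_0|+\dots+|Z_i|).\tag{3.2}$$
The empty set always qualifies, and $|Z_i|\le d$. (For $u=0$ the sets may overlap.) Put $Z^u=\bigcup_iZ_i$ and $T^u=\bigcap_i\Gamma(Z_i)$.

We first show that $T^u\subseteq\Gamma(K)$. Since $f(Z_i\mid K)\le u|Z_i|$, equation (3.2) gives $\sum_if(Z_i\mid K)\le f(Z^u\mid K)$. Suppose that $e\in T^u$ and $f(e\mid K)=k$. For each $i$ we have $f(e\mid K\cup Z_i)\le f(e\mid Z_i)\le k-1$, and so
$$f(Z_i\mid K+e)=f(Z_i\mid K)+f(e\mid K\cup Z_i)-k\le f(Z_i\mid K)-1.$$
Summing over the $k+1$ values of $i$,
$$f(Z^u\mid K)\le k+\sum_{i=0}^kf(Z_i\mid K+e)\le k+f(Z^u\mid K)-(k+1),$$
which is impossible.

Next, let $e\in W$ satisfy $f(e\mid K\cup Z^u)=u$. By submodularity, $f(e\mid K\cup Z_0\cup\dots\cup Z_i)=u$ for every $i$. If $e\notin\Gamma(Z_i)$, then $Z_i+e$ is a larger feasible set satisfying (3.2), contrary to the choice of $Z_i$. Hence $e\in T^u$.

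The sets $Z=\bigcup_uZ^u$ and $T=\bigcup_uT^u$ have the required properties. ∎

For each $K$ and $S$ we fix one such choice, and denote it by $Z(K,S)$ and $T(K,S)$.

### 3.2. Proof of Lemma 3.2.

Let $s=\rho d$, and let $S$ denote a uniformly random member of $\mathcal S$. Suppose that the lemma fails, so that
$$\Pr\big[\,|S\cap L|>\lambda\nu(L)\,\big]<\delta\qquad\text{for every }L\subseteq E.\tag{3.3}$$
We will use random members of $\mathcal S$ to lower the marginal rank of some hyperedge $k+1$ times, which is impossible.

Let $p_e=\Pr[e\in S]$ and $E'=\{e:p_e\ge s/(2n)\}$. Since $\sum_ep_e=s$, we have $\sum_{e\in E'}p_e\ge s/2$. Put
$$\tau=\lceil\rho/\ell^2\rceil,\qquad\theta=\frac{\tau s}{2n}\ \ge\ \frac{\rho^2d}{2n\ell^2}.$$
Thus $\tau p_e\ge\theta$ for $e\in E'$, and $\tau\le s\le n$.

*The process.* Start with $K_0=\emptyset$. In round $j=1,\dots,k+1$, draw independent uniform members $S_{j,1},\dots,S_{j,\tau}$ of $\mathcal S$, and set
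$$K_j=K_{j-1}\cup\bigcup_{h=1}^\tau Z(K_{j-1},S_{j,h}).$$
We maintain two weight vectors supported on $E'$. Initially $\alpha_0=\beta_0=\mathbf 1_{E'}$, and for $e\in E'$,
$$\alpha_j(e)=\alpha_{j-1}(e)\,\frac{|\{h:e\in S_{j,h}\}|}{\tau p_e},\qquad
\beta_j(e)=\beta_{j-1}(e)\,\frac{|\{h:e\in S_{j,h}\setminus T(K_{j-1},S_{j,h})\}|}{\tau p_e}.$$
Clearly $0\le\beta_j\le\alpha_j$. By Lemma 3.3(b) and induction, $\beta_j(e)>0$ implies $f(e\mid K_j)\le k-j$. Therefore $\beta_{k+1}=0$.

Let $\Phi_j=\mathbb E\sum_ep_e\beta_j(e)$, so that $\Phi_0\ge s/2$ and $\Phi_{k+1}=0$. Take $S$ independent of the process. Averaging over the samples of round $j+1$ gives
$$\Phi_j-\Phi_{j+1}=\mathbb E\,\beta_j\big(S\cap T(K_j,S)\big).$$
Hence
$$\frac s2\le\sum_{j=0}^k\mathbb E\,\alpha_j\big(S\cap T(K_j,S)\big).\tag{3.4}$$
We show that each term on the right is $o(s)$ as $n\to\infty$, uniformly in $d$ and $\mathcal S$.

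*Four likely events.* Fix $j\le k$, and put
$$\mu=2+\lambda/\theta,\qquad B=\lambda d\,\mu^{k-1}/\theta,\qquad z=\ln|\mathcal T_d|+\lambda=O(d\ell).$$

(i) We have $|K_j|=O(\tau d)$, so $\nu(\Gamma(K_j))=O(\tau d)$ by Lemma 2.2. Apply (3.3) with $L=\Gamma(K_j)$, and use Lemma 3.3(a). Except with probability $\delta$,
$$|S\cap T(K_j,S)|=O(\lambda\tau d)=O(s/\ell).$$

(ii) Apply (3.3) with $L=S_{i,h}$, for which $\nu(L)\le d$. Except with probability $k\tau\delta$, we have $|S\cap S_{i,h}|\le\lambda d$ for all $i\le k$ and $h\le\tau$.

(iii) By (2.1), except with probability $kn\exp(-\lambda)$, every $e\in E'$ lies in at most $2\tau p_e+\lambda$ samples in each of the first $k$ rounds. In that case $\alpha_i(e)\le\mu^i$ for all $i\le k$.

(iv) For $i\le k$ and $T\in\mathcal T_d$, write $\alpha_i(S\cap T)=\sum_hX_h$, where
$$X_h=\sum_{e\in E'\cap S\cap T\cap S_{i,h}}\frac{\alpha_{i-1}(e)}{\tau p_e}.$$
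Given $S$ and the rounds before $i$, the variables $X_h$ are independent, and their sum has mean $\alpha_{i-1}(S\cap T)$. By (2.1) and a union bound, except with probability $k\exp(-\lambda)$,
$$\sum_h\min(X_h,B)\le2\alpha_{i-1}(S\cap T)+Bz\qquad\text{for all } i\le k\text{ and }T\in\mathcal T_d.$$
(Union bounds over sets generated by few elements are familiar from random sampling in matroids [11].)

Suppose that all four events occur. By (ii) and (iii), every $X_h$ is at most $B$, so the truncation in (iv) has no effect. Iterating (iv) with $T=T(K_j,S)$ and then using (i), we get
$$\alpha_j(S\cap T)\le2^k\big(|S\cap T|+Bz\big)=O(s/\ell+Bz).$$
Now $\mu^{k-1}/\theta=O(1/\theta+\ell^{k-1}/\theta^k)$. Substituting the lower bound on $\theta$, and using $d\le d^k$,
$$\frac{Bz}{s}=O\!\left(\frac{\ell^2d}{\rho}\Big(\frac1\theta+\frac{\ell^{k-1}}{\theta^k}\Big)\right)
=O\!\left(\frac{\ell^4n}{\rho^3}+\frac{\ell^{3k+1}n^k}{\rho^{2k+1}}\right)=o(1).$$
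The last step holds because $\rho^3\ge n\ell^6$ and $\rho^{2k+1}\ge n^k\ell^{4k+2}$.

The probability that one of the four events fails is $O(n^{-k-1})$. We always have $\alpha_j(e)\le(2n/s)^k\le n^k$, so these outcomes contribute $O(s/n)$ to the expectation.

The right side of (3.4) is therefore $o(s)$, a contradiction. ∎

## 4. The lower bound.

**Theorem 4.1.** *Fix $k\ge1$. For all sufficiently large $n$ and every $R\ge n$, there is an instance of matroid $k$-parity with $n$ hyperedges on which every semidefinite relaxation of size $R$ has gap*
$$\Omega\big((n/\log R)^{k/(2k+1)}\big).$$
*This bound holds even if only $0/1$ weights are considered.*

We construct many sets, each of which can be declared feasible or very far from feasible, independently of the others. We then show that there are too few relaxations to reproduce all the resulting patterns.

### 4.1. The instances.

**Lemma 4.2.** *Let $D\ge100k$ and $\rho\ge1$ be integers with*
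$$\rho^{2k+1}\le\Big(\frac{n}{256kD}\Big)^k,\tag{4.1}$$
*and let $m=\lfloor\exp(D/20)\rfloor$. There are sets $F_1,\dots,F_m\subseteq E$, each of size at least $\rho D/2$, with the following property. For every $A\subseteq[m]$, there is an instance of matroid $k$-parity on $E$, with every single hyperedge feasible, in which*
$$\nu(F_j)\le D\quad\text{for }j\in A,\qquad F_j\text{ is feasible}\quad\text{for }j\notin A.$$

*Proof.* Put $p=\rho D/n$, $\tau=4k\rho$ and $r=\tau D/2$. Condition (4.1) says that $\rho(2\tau p)^k\le32^{-k}$. In particular, $2\tau p\le1/32$. Place each $e$ in each $F_j$ independently with probability $p$. For $J\subseteq[m]$, let $c_J(e)=|\{j\in J:e\in F_j\}|$.

*The sets.* We claim that with positive probability,
$$\rho D/2\le|F_j|\le2\rho D\quad\text{for all }j,\qquad|F_i\cap F_j|\le D/2\quad\text{for all }i\ne j,\tag{4.2}$$
$$\sum_{e\in E}(c_J(e)-k)_+\le D|J|/2\qquad\text{whenever }|J|\le2\tau.\tag{4.3}$$

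By the standard Chernoff bounds, a given size condition fails with probability at most $2\exp(-D/8)$.

For a given pair $i\ne j$, we have $\mathbb E\,2^{|F_i\cap F_j|}\le\exp(np^2)\le\exp(D/256)$. By Markov's inequality, the intersection condition fails with probability at most $\exp(-D/5)$.

For a given $J$ of size $t\le2\tau$, we have $\Pr[c_J(e)\ge i]\le(tp)^i$, and hence
$$\mathbb E\,2^{(c_J(e)-k)_+}\le1+\sum_{i\ge1}2^i(tp)^{k+i}\le1+4(tp)^{k+1}.$$
Different $e$ are independent, and $4n(tp)^{k+1}=4tD\rho(tp)^k\le tD/8$. So (4.3) fails for $J$ with probability at most $\exp(tD/8)\,2^{-tD/2}\le\exp(-tD/5)$.

The total failure probability is at most
$$2m\exp(-D/8)+m^2\exp(-D/5)+\sum_{t\ge1}m^t\exp(-tD/5)<1.$$
Fix sets satisfying (4.2) and (4.3).

*The rank function.* For $X\subseteq E$ and $J\subseteq[m]$, define
$$g(X,J)=\sum_{e\in E}\min\{k,\ k\mathbf 1_X(e)+c_J(e)\}-\sum_{j\in J}(|F_j|-D).$$
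Each term of the first sum is a concave function of a modular function with nonnegative coefficients. Thus $g$ is jointly submodular in $(X,J)$, and it is nondecreasing in $X$. For $|J|\le2\tau$, inequality (4.3) gives
$$g(X,J)\ge g(\emptyset,J)=D|J|-\sum_e(c_J(e)-k)_+\ge D|J|/2.\tag{4.4}$$
Given $A$, set
$$f(X)=\min\Big\{r,\ \min_{J\subseteq A,\ |J|\le\tau}g(X,J)\Big\}.$$
This function is integral and monotone. Since $g(X,\emptyset)=k|X|$, (4.4) shows that $f(\emptyset)=0$ and that $f(e)=k$ for every $e$.

To check submodularity, take $X,Y\subseteq E$. If $f(X)=r$, then $f(X\cup Y)=r$ and $f(X\cap Y)\le f(Y)$, which suffices. The case $f(Y)=r$ is symmetric. Otherwise $f(X)=g(X,J)$ and $f(Y)=g(Y,J')$ for some admissible $J,J'$, and
$$f(X)+f(Y)\ge g(X\cap Y,J\cap J')+g(X\cup Y,J\cup J').$$
The first term on the right is at least $f(X\cap Y)$. The second is at least $f(X\cup Y)$ if $|J\cup J'|\le\tau$. If $\tau<|J\cup J'|\le2\tau$, then by (4.4) it is at least $\tau D/2=r\ge f(X\cup Y)$.

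We now use a theorem of Helgason [9] (see also [16, Chapter 44]). If $f$ is integral, monotone and submodular, with $f(\emptyset)=0$ and $f(e)\le k$ for all $e$, then there is a matroid on $E\times[k]$ in which every set $X\times[k]$ has rank $f(X)$. This matroid, with hyperedges $\{e\}\times[k]$, is our instance.

*The two kinds of sets.* If $j\in A$ and $X\subseteq F_j$, then $f(X)\le g(X,\{j\})=(k-1)|X|+D$. A feasible $X$ therefore has at most $D$ members.

If $j\notin A$, then for every admissible $J$, (4.2) and (4.4) give
$$g(F_j,J)=k|F_j|+g(\emptyset,J)-\sum_{e\in F_j}\min\{k,c_J(e)\}
\ge k|F_j|+\frac{D|J|}2-\sum_{i\in J}|F_i\cap F_j|\ge k|F_j|.$$
Also $r=2k\rho D\ge k|F_j|$. Hence $F_j$ is feasible. ∎

### 4.2. Counting relaxations.

Relaxations have real coefficients, so they must be discretized before they can be counted. The following lemma adapts the maximum-volume argument of Rothvoß [15] and its semidefinite version [5].

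**Lemma 4.3.** *Let $v_1,\dots,v_m\in\{0,1\}^n$ and $R\ge n$. There is a family $\mathcal H$ of subsets of $[m]$, with $\log|\mathcal H|=O(R^4\log(mR))$, that has the following property. Suppose that a set $Q$ of the form in Definition 2.1, of size $R$, contains $v_j$ for all $j$ in a nonempty set $I\subseteq[m]$. Let $\bar v$ be the average of these vectors. Then some $H\in\mathcal H$ satisfies*
$$I\subseteq H\qquad\text{and}\qquad\tfrac12(v_j+\bar v)\in Q\quad\text{for all }j\in H.$$

*Proof.* For $j\in I$, choose $z_j$ with $(v_j,z_j)\in\mathcal A$ and $X_j=M(v_j,z_j)\succeq0$. Let $\bar z$ and $\bar X$ be the averages over $I$. Then $X_j\preceq m\bar X$. Restrict these matrices to the range of $\bar X$, and apply a congruence that takes $\bar X$ to the identity $\mathrm{Id}$. This does not change which linear combinations of the $X_j$ are positive semidefinite. All their entries now lie in $[-m,m]$.

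Among the vectors $(1,v_j,X_j)$, $j\in I$, choose a basis of their span that has maximum volume. Let $I_0$ be its index set, so that $|I_0|\le1+n+R^2\le3R^2$. By Cramer's rule, each of the vectors is a combination of the basis with coefficients in $[-1,1]$.

For $i\in I_0$, round the entries of $X_i$ to multiples of $1/(6R^3)$, preserving symmetry. The resulting matrix $\tilde X_i$ differs from $X_i$ by at most $1/(6R^2)$ in operator norm. Consequently,
$$\Big\|\sum_{i\in I_0}a_i(X_i-\tilde X_i)\Big\|\le\frac12\qquad\text{for all }a\in[-1,1]^{I_0}.\tag{4.5}$$

Let $H$ consist of those $j\in[m]$ for which some $a\in[-1,1]^{I_0}$ satisfies
$$\sum_ia_i=1,\qquad\sum_ia_iv_i=v_j,\qquad\sum_ia_i\tilde X_i\succeq-\tfrac12\mathrm{Id}.$$
By (4.5), $I\subseteq H$. If $j\in H$, then (4.5) also gives $\sum_ia_iX_i+\bar X\succeq0$. The point $\frac12\sum_ia_i(v_i,z_i)+\frac12(\bar v,\bar z)$ is an affine combination of points of $\mathcal A$, and $M$ is positive semidefinite there. So $\frac12(v_j+\bar v)\in Q$.

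Finally, $H$ is determined by $I_0$, the order of the rounded matrices, and their at most $3R^4$ entries. Each entry has $O(mR^3)$ possible values. Let $\mathcal H$ be the family of all sets determined by such data. ∎

*Proof.* (Theorem 4.1). Take $D=\lceil120\ln R\rceil$, and let $\rho$ be the largest integer satisfying (4.1). If $\rho=0$, the assertion is trivial, since every gap is at least one. Otherwise $\rho=\Omega((n/\log R)^{k/(2k+1)})$.

Apply Lemma 4.2, and then Lemma 4.3 with $v_j=\mathbf 1_{F_j}$. Since $m=\Theta(R^6)$, we have $|\mathcal H|<2^m-1$. Choose a nonempty $I\subseteq[m]$ that is not in $\mathcal H$, and consider the instance with $A=[m]\setminus I$.

Any relaxation $Q$ of size $R$ contains $v_j$ for all $j\in I$. The set $H$ supplied by Lemma 4.3 properly contains $I$, so there is some $j\in H\cap A$. For the weights $\mathbf 1_{F_j}$, the integral optimum is at most $D$. The point $\frac12(v_j+\bar v)\in Q$ has value at least $|F_j|/2\ge\rho D/4$. The gap is therefore at least $\rho/4$. ∎

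The same exponent governs arbitrary polynomial-length descriptions of $\nu$. The LP (3.1) is such a description, and it estimates every $\nu(U)$ within its gap. Conversely, any description that estimates $\nu$ from above within a factor less than $\rho/2$ determines the set $A$ in Lemma 4.2. It therefore needs $\Omega(m)$ bits on some instance.

## 5. Matroid constraints and the Lasserre hierarchy.

We now take $k=2$, and allow exponentially many inequalities provided that they come from matroids.

**Definition 5.1.** *A* matroid constraint of width $b$ *is given by a matroid $\mathcal N$ on a set $V$ and a map $\varphi:V\to E$ with $|\varphi^{-1}(e)|\le b$ for all $e$. It consists of the inequalities*
$$\sum_{u\in S}y_{\varphi(u)}\le r_{\mathcal N}(S)\qquad(S\subseteq V).$$
*It is* valid *if these inequalities hold on $P$.*

The natural LP of [13] is a single constraint of width two, with $\mathcal N$ the input matroid. Here $\mathcal N$ need not be related to the input matroid, except through validity.

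Let $\Sigma$ be a system of linear inequalities that includes $0\le y\le1$. Define $\mathrm{Las}_t(\Sigma)$ as the set of vectors $(\tilde{\mathbb E}\,x_e)_{e\in E}$, where $\tilde{\mathbb E}$ ranges over the linear functionals on functions of $x\in\{0,1\}^E$ such that
$$\tilde{\mathbb E}\,1=1,\qquad\tilde{\mathbb E}\,q^2\ge0,\qquad\tilde{\mathbb E}\,[gq^2]\ge0$$
for every inequality $g\ge0$ of $\Sigma$ and every polynomial $q$ of degree at most $t$. This set is convex, and it contains $P$ when $\Sigma$ is valid. It is at least as strong as $t$ rounds of Sherali-Adams, whose multipliers equal their own squares on $\{0,1\}^E$ (see [12]).

**Theorem 5.2.** *Fix $b$. For all sufficiently large $n$, every $R\ge n$ and every $t\ge1$, there is an instance of matroid matching with $n$ pairs that has the following property. Let $\Sigma$ consist of $0\le y\le1$ and at most $R$ valid matroid constraints of width $b$. Let $Q$ be a semidefinite relaxation of size $R$. Then $Q\cap\mathrm{Las}_t(\Sigma)$ has gap*
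$$\Omega_b\!\left(\frac{n^{1/15}}{(t\log R)^{2/5}\log^2n}\right).$$

The matroid of a valid constraint has no loops and at most $bn$ elements. So Theorem 3.1 with $k=1$ gives it an LP with $O_b(n^5)$ inequalities and gap at most $\gamma$, where $1\le\gamma=O_b(n^{1/3}\log^2n)$. Fix such an LP for each constraint of $\Sigma$.

Say that $F\subseteq E$ *passes* if, for every constraint $(\mathcal N,\varphi)$ of $\Sigma$,

(a) every subset of $\varphi^{-1}(F)$ with at most $4bt$ elements is independent in $\mathcal N$, and

(b) the incidence vector of $\varphi^{-1}(F)$ satisfies the LP fixed for $\mathcal N$.

Every feasible set passes, by validity.

**Lemma 5.3.** *If $F$ passes, then $\pi\mathbf 1_F\in\mathrm{Las}_t(\Sigma)$, where $\pi=1/(4\gamma)$.*

*Proof.* Let the $x_e$, $e\in F$, be independent $0/1$ variables of mean $\pi$, and let $x_e=0$ outside $F$. We take $\tilde{\mathbb E}$ to be the true expectation. Only the rank inequalities need to be checked. Fix one, and write $h(x)=\sum_{u\in S}x_{\varphi(u)}$ and $r=r_{\mathcal N}(S)$.

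If $r<4bt$, then (a) forces $|S\cap\varphi^{-1}(F)|\le r$. So $h\le r$ with probability one, and we are done.

Suppose that $r\ge4bt$. Applying (b) with the weights $\mathbf 1_S$ gives $|S\cap\varphi^{-1}(F)|\le\gamma r$, so $\mathbb Eh\le r/4$. Let $q$ have degree at most $t$. For $e\in F$, write $q=q_e+(x_e-\pi)q'_e$, where $q_e$ and $q'_e$ do not depend on $x_e$. Put $I_e=\pi(1-\pi)\,\mathbb E(q'_e)^2$. Expanding $q$ in the orthogonal basis of products of the functions $x_e-\pi$ shows that $\mathbb Eq_e^2\le\mathbb Eq^2$ and $\sum_eI_e\le t\,\mathbb Eq^2$. Now
$$\mathbb E[x_eq^2]=\pi\,\mathbb E\big(q_e+(1-\pi)q'_e\big)^2\le2\pi\,\mathbb Eq^2+2I_e.$$
The coefficients of $h$ lie in $[0,b]$, and therefore
$$\mathbb E[hq^2]\le(2\,\mathbb Eh+2bt)\,\mathbb Eq^2\le r\,\mathbb Eq^2.\qquad∎$$

*Proof.* (Theorem 5.2). Apply Lemma 4.2 with $k=2$ and $D=\lceil Ct\ln R\rceil$, where $C=C(b)$ is large, and with the largest $\rho$ allowed by (4.1). As before, we may assume that $\rho\ge1$, and then $\rho=\Omega_b((n/(t\log R))^{2/5})$. Let $\mathcal H$ be given by Lemma 4.3 for $v_j=\mathbf 1_{F_j}$.

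For one constraint, tests (a) and (b) are specified by $\varphi$, the list of small independent sets, and the LP. This takes $n^{O_b(t)}$ bits. So, over all instances and all systems $\Sigma$, the set $H'=\{j:F_j\text{ passes}\}$ ranges over a family $\mathcal H'$ with $\log|\mathcal H'|\le R^{O_b(t)}$.

For large $C$ we have $|\mathcal H||\mathcal H'|<2^m-1$. Choose a nonempty $I\subseteq[m]$ that is not of the form $H\cap H'$ with $H\in\mathcal H$ and $H'\in\mathcal H'$. Take the instance with $A=[m]\setminus I$.

Given $Q$ and $\Sigma$, the corresponding sets $H$ and $H'$ both contain $I$. Hence there is some $j\in A\cap H\cap H'$. Consider
$$y=\tfrac\pi2(v_j+\bar v).$$
This point lies in $Q$, which is convex and contains both $0$ and $\frac12(v_j+\bar v)$. It also lies in $\mathrm{Las}_t(\Sigma)$, which contains $\pi v_j$ by Lemma 5.3 and contains $\pi\bar v\in P$.

Finally, $y(F_j)\ge\pi\rho D/4$, whereas $\nu(F_j)\le D$. The gap is at least $\rho/(16\gamma)$, as required. ∎

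## 6. Matchoids and the dependence on $k$.

A *$k$-matchoid* is an instance of matroid $k$-parity in which the matroid is a direct sum, and the $k$ elements of each hyperedge lie in different summands. This includes $k$-matroid intersection [13].

**Corollary 6.1.** *For fixed $k$, every $k$-matchoid has a polynomial-size LP relaxation with gap $O(n^{1/3}\log^2n)$. The exponent $1/3$ is optimal, even for semidefinite relaxations of polynomial size.*

*Proof.* Apply Theorem 3.1, for hyperedges of size one, to the underlying matroid on $kn$ elements. Let $\gamma=O(n^{1/3}\log^2n)$ be the gap of the resulting LP. Substitute $y_e$ for the variable of each element of $e$. This gives a relaxation of the matchoid.

Let $G$ be a maximal feasible subset of $U$, and let $S$ be the span of the union of $G$. Every $e\in U$ has an element in $S$. Indeed, if $e\notin G$, then adding $e$ creates a dependency in some summand, and that summand contains only one element of $e$. Since $S$ has rank $k|G|$, every solution of the LP satisfies $y(U)\le\gamma k|G|$. Lemma 2.3 gives the upper bound.

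For the lower bound, take the instances of Theorem 4.1 with hyperedges of size one, and add $k-1$ coloops to each hyperedge. ∎

Our bounds also show that parity constraints of one size cannot be simulated, even approximately, by intersecting polynomially many constraints of a smaller size.

**Corollary 6.2.** *Fix $k\ge2$ and $C$. For all large $n$, there is an instance of matroid $k$-parity, with polytope $P$, that has the following property. If $P_1,\dots,P_N\supseteq P$ are polytopes of matroid $(k-1)$-parity instances on the same set $E$, and $N\le n^C$, then $\bigcap_iP_i$ has gap $\Omega(n^{1/(4k^2-1)}/\log^3n)$.*

*Proof.* Each $P_i$ is down-closed, so Theorem 3.1 gives a polynomial-size LP $Q_i$ with $P_i\subseteq Q_i\subseteq\gamma P_i$, where $\gamma=O(n^{(k-1)/(2k-1)}\log^2n)$. Then $\bigcap_iQ_i$ is a relaxation of $P$ of size $O(n^{C+k+3})$, and it is contained in $\gamma\bigcap_iP_i$. Apply Theorem 4.1 with $R$ of this order, and note that
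$$\frac k{2k+1}-\frac{k-1}{2k-1}=\frac1{4k^2-1}.\qquad∎$$

## 7. Conclusion.

For matroid matching in general matroids, greedy achieves a factor of $2$ and local search achieves $1+\epsilon$. The best worst-case factor for polynomial-size linear and semidefinite relaxations is $n^{2/5}$, up to logarithmic factors. A polynomial separation of the kind found in [13] therefore holds for every choice of small relaxation.

Our hard instances are found by counting, and we do not claim that they are linearly representable. It would be interesting to determine the exponent for linear matroids, where exact optimization is possible. Theorem 3.1 is also nonconstructive. In the oracle model this is unavoidable: polynomially many queries cannot approximate even a matroid rank function everywhere within $o(\sqrt n/\log n)$ [7].

Two quantitative questions remain. Our bounds give the same exponent for all sizes from a sufficiently large polynomial up to $2^{n^{o(1)}}$, but we do not know whether the dependence on $R$ in Theorem 4.1 is optimal beyond that range. We also do not know the correct exponent in Theorem 5.2, or whether a polynomial gap persists when matroid constraints may be placed on arbitrary auxiliary variables.

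## REFERENCES

[1] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan and T. Roughgarden, Sketching valuation functions, in *Proc. SODA 2012*.

[2] M.-F. Balcan and N.J.A. Harvey, Submodular functions: learnability, structure, and optimization, *SIAM Journal on Computing* 47 (2018), 703–754.

[3] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Mathematics of Operations Research* 26 (2001), 193–205.

[4] G. Braun, S. Fiorini, S. Pokutta and D. Steurer, Approximation limits of linear programs (beyond hierarchies), *Mathematics of Operations Research* 40 (2015), 756–772.

[5] J. Briët, D. Dadush and S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, *Mathematical Programming* 153 (2015), 179–199.

[6] Y. Cong and Y. Zhao, Integrality-gap bounds for weighted matchoids and matroid intersection, arXiv:2609.21477 (2026).

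[7] M.X. Goemans, N.J.A. Harvey, S. Iwata and V. Mirrokni, Approximating submodular functions everywhere, in *Proc. SODA 2009*.

[8] M. Hajiaghayi and D. Mittal, Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection, arXiv:2612.07662 (2026).

[9] T. Helgason, Aspects of the theory of hypermatroids, in "Hypergraph Seminar," *Lecture Notes in Mathematics* 411, Springer, 1974.

[10] P.M. Jensen and B. Korte, Complexity of matroid property algorithms, *SIAM Journal on Computing* 11 (1982), 184–190.

[11] D.R. Karger, Random sampling and greedy sparsification for matroid optimization problems, *Mathematical Programming* 82 (1998), 41–81.

[12] M. Laurent, A comparison of the Sherali-Adams, Lovász-Schrijver and Lasserre relaxations for 0-1 programming, *Mathematics of Operations Research* 28 (2003), 470–496.

[13] J. Lee, M. Sviridenko and J. Vondrák, Matroid matching: the power of local search, *SIAM Journal on Computing* 42 (2013), 357–379.

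[14] L. Lovász, Matroid matching and some applications, *Journal of Combinatorial Theory, Series B* 28 (1980), 208–236.

[15] T. Rothvoß, Some 0/1 polytopes need exponential size extended formulations, *Mathematical Programming* 142 (2013), 255–268.

[16] A. Schrijver, "Combinatorial Optimization: Polyhedra and Efficiency," Springer-Verlag, Berlin, 2003.

[17] J. Vande Vate, Fractional matroid matchings, *Journal of Combinatorial Theory, Series B* 55 (1992), 133–145.

[18] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578 (2026).
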